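# Global Coherency in Lossless Damped Power Networks: A Necessary and Sufficient Condition for Tracking the Blended Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and You showed that the frequencies of a strongly coupled heterogeneous power network follow a scalar equation, the blended dynamics. For sinusoidal power flows, their result requires an initial state near the normal operating point. This paper determines when that requirement can be removed. We consider lossless swing equations with strict nonlinear damping at every bus, bounded Lipschitz disturbances, and line weights scaled by a common factor $k$. As $k\to\infty$, the long-run root-mean-square (RMS) error on unit time windows tends to zero from every initial state if and only if the zero-injection power flow equations have finitely many solutions, up to rotation. If these solutions are nondegenerate, the error is pointwise of the optimal order $k^{-1/2}$. This case covers almost all weights on every connected graph. For bounded initial frequencies, the bounds fail for a total time of only $O(\log k)$. On an arbitrary network, we prove a $k$-independent RMS bound and identify the groups of buses whose window-averaged frequencies always become coherent. The main tool is a virial inequality that remains valid at degenerate and non-isolated equilibria. The constants depend on the network and are not explicit.

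## 1 Introduction

Machines in a power grid often respond to a disturbance with nearly the same frequency trajectory. This phenomenon, called coherency, justifies replacing many machines by one [2]. For linear models it has been quantified under proportional machine parameters [3] and for heterogeneous transfer functions [4].

Liu, Liu and You [1] brought the blended dynamics approach [5] to this problem. They allow nonlinear heterogeneous damping and persistent disturbances, and they ask whether physical power flows enforce consensus. Their answer is global for linearized flows. For sinusoidal flows it is local: the initial state must be near the steady state with small angle differences. A severe fault can leave the system far outside this region, where machines slip poles and a meshed network may settle into a circulating flow.

The closest global results that we know concern constant injections and particular networks. They include almost global synchronization of radial microgrids [6], and phase locking from generic data for all-to-all coupling with small inertia [7]. Input-to-state stability for multistable systems [8] allows time-varying inputs, but it does not describe how the gain depends on the coupling strength. Recent conditions for meshed grids concern the existence of phase-locked states [9]. Moreover, equilibria can form continua [10], and these can be stable [11].

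We give a complete answer to the global question for the model of [1], in which all buses are damped and the lines are lossless.

**A necessary and sufficient condition.** Strong coupling enforces the blended dynamics from every initial state, in the windowed RMS sense, exactly when the zero-injection power flow equations have finitely many solutions. Inertia and damping play no role in this criterion. Every tree satisfies it, while the equal-weight complete graph on four or more buses does not.

**Sharp bounds for generic networks.** The limiting pointwise bound of [1], which is proportional to the disturbance rate with a coefficient that vanishes as $k\to\infty$, holds globally exactly when all those solutions are nondegenerate. The error is then $O(k^{-1/2})$, and disturbances up to a small multiple of $\sqrt k$ are admissible. Both orders are optimal.

**Coherent groups in arbitrary networks.** Without any condition on the network, the long-run RMS error is bounded independently of $k$. The power flow equations also determine which pairs of buses have coherent window-averaged frequencies.

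The main difficulty lies at degenerate equilibria, where a disturbance might store energy slowly and then release it in a burst. We exclude this by constructing a Lipschitz vector field that plays the role of Euler's field for a homogeneous potential. The construction combines the finiteness principle of Fefferman and Shvartsman [12] with curve selection. Vector fields adapted to analytic functions have a history in instability theory [13] and in Lipschitz stratification [14], although we use no result from those works.

Section 2 collects notation and cited tools. Section 3 states the problem, and Section 4 classifies networks. Section 5 presents the main results, Section 6 gives examples showing sharpness, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\mathbb 1$ for the all-ones vector. The positive constants $A,c,\varepsilon$ depend only on the graph, the baseline weights, the inertias and the damping bounds $\mu,L$. The values of $A$ and $c$ may change from line to line. The notations $a\lesssim b$ and $a=O(b)$ mean $|a|\le Ab$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A *window* is an interval $I_n=[n,n+1]$ with $n\in\{0,1,2,\dots\}$.

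### 2.2 Tools from Real Geometry

We use the following published results, together with the Tarski–Seidenberg and Sard theorems.

- **Finiteness principle** [12, Theorem 1.1]. Let $F$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. Suppose that on every set of at most $2^m$ points, $F$ has a selection with Lipschitz constant at most $\lambda$. Then $F$ has a selection on the whole space with Lipschitz constant at most $\gamma(m)\lambda$.
- **Curve selection** [15, Proposition 8.1.13]. If $a$ lies in the closure of a semialgebraic set $\mathcal A$, there is a real-analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=a$ and $\gamma((0,1))\subset\mathcal A$.
- **Łojasiewicz inequality** [15, Corollary 2.6.7]. If $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_2|^\ell\le \mathrm{const}\cdot|g_1|$ for some $\ell\ge1$.

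## 3 Problem Statement

Consider a connected graph on $N\ge2$ buses with line set $\mathcal E$ and baseline weights $B_{ij}=B_{ji}>0$. Put $B_{ij}=0$ for pairs that are not lines. For $k\ge1$ and inertias $M_i>0$, the swing dynamics is

$$
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=f_i(\omega_i)+\xi_i(t)-k\sum_jB_{ij}\sin(\theta_i-\theta_j). \tag{1}
$$

The damping assumption of [1] is in force throughout.

**Assumption 1.** Each $f_i$ is $C^1$, with $f_i(0)=0$ and $-L\le f_i'/M_i\le-\mu<0$.

The disturbance $\xi$ is bounded and measurable. Let $G=\sup_{t>0}|\xi(t)|$, and let $C\in[0,\infty]$ be the Lipschitz constant of $\xi$ on $(0,\infty)$. The blended dynamics of [1] is

$$
\Big(\sum_iM_i\Big)\dot\omega_b=\sum_i\big(f_i(\omega_b)+\xi_i(t)\big),\qquad \omega_b(0)=\frac{\sum_iM_i\omega_i(0)}{\sum_iM_i}. \tag{2}
$$

We measure the coherence error both pointwise and on windows:

$$
\operatorname{err}(t)=\max_i|\omega_i(t)-\omega_b(t)|,\qquad \operatorname{rms}_n=\Big(\int_{I_n}\operatorname{err}(t)^2\,dt\Big)^{1/2}.
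$$

Let $\operatorname{Err}(k,\bar C)$ be the supremum of $\limsup_n\operatorname{rms}_n$ over all initial states and all disturbances with $G+C\le\bar C$.

**Definition 1.** The network is *globally coherent* if $\operatorname{Err}(k,\bar C)\to0$ as $k\to\infty$, for every $\bar C>0$.

Our problem is to characterize the globally coherent networks and to bound their transients. A solution can linger near an unstable equilibrium for an arbitrarily long time before falling away from it. We therefore bound the *number* of windows on which the error is large, in terms of

$$R=2+k+G+|\omega(0)|.$$

## 4 Classification of Networks

Let $\mathbb T$ be the torus of angle vectors modulo $2\pi$ and modulo a common rotation. On $\mathbb T$, define

$$U=-\sum_{\{i,j\}\in\mathcal E}B_{ij}\cos(\theta_i-\theta_j).$$

Its critical set $Z$ consists of the solutions of the zero-injection power flow equations

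$$\sum_jB_{ij}\sin(\theta_i-\theta_j)=0,\qquad i=1,\dots,N.$$

The cosines and sines of the differences $\theta_i-\theta_N$ embed $\mathbb T$ as a compact algebraic set, on which $U$ and $\nabla U$ are polynomial. Hence the set $S=U(Z)$ of critical values is finite, and there is $\ell\ge1$ with

$$\operatorname{dist}(x,Z)^\ell\lesssim|\nabla U(x)|\qquad(x\in\mathbb T). \tag{3}$$

**Definition 2.** The network is *nondegenerate* if the Hessian of $U$ on $\mathbb T$ is nonsingular at every point of $Z$. Two buses belong to the same *group*, written $i\sim j$, if $\theta_i-\theta_j$ takes finitely many values modulo $2\pi$ on $Z$.

The relation $\sim$ is an equivalence relation, and $Z$ is finite exactly when there is a single group. A nondegenerate network has finite $Z$ and satisfies (3) with $\ell=1$. The following examples show that all three cases occur.

- **Trees** are nondegenerate. On $Z$ every line flow vanishes, so each line angle is $0$ or $\pi$. The Hessian in line-angle coordinates is then diagonal with entries $\pm B_{ij}$.
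- **The triangle with weights $(B_{12},B_{13},B_{23})=(1,2,2)$** is degenerate, but $Z$ is finite. For $\theta=(a+b,a-b,0)$ we have $U=-\cos2b-4\cos a\cos b$. Its critical points satisfy $\sin a=\sin b=0$ or $\cos a=\cos b=0$, and the point $(\pi,0)$ is degenerate.
- **The equal-weight complete graph with $N\ge4$** has infinite $Z$. Indeed, $Z$ contains every configuration with $\sum_je^{\mathrm i\theta_j}=0$, such as an antipodal pair rotated arbitrarily against a regular $(N-2)$-gon.

## 5 Characterization of Global Coherence

### 5.1 The Necessary and Sufficient Condition

**Theorem 1.** *The network is globally coherent if and only if $Z$ is finite. More precisely:*

1. *Let $Z$ be finite. There are $\varepsilon,A>0$ such that, whenever $\Gamma:=1+G+C\le\varepsilon\sqrt k$, every solution of (1) satisfies*
$$\operatorname{rms}_n\le A\big(\Gamma^{2\ell}/k\big)^{1/(4\ell-2)} \tag{4}$$
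*for all but at most $A\log R$ windows. The angles eventually remain in a small ball around one point $p\in Z$, so pole slipping stops. If $p$ is a local minimum of $U$, the right side of (4) also bounds $\operatorname{err}(t)$ for all large $t$.*
2. *Let $Z$ be infinite. Then $\inf_{k\ge1}\operatorname{Err}(k,\bar C)>0$ for every $\bar C>0$.*

The proof is in Appendix B.

No initial state is excluded, and the point $p$ may carry a circulating flow. Coherence of the frequencies therefore does not require a return to the normal operating point. The transient bound is also short: the time during which (4) fails grows only logarithmically with the coupling strength and the initial frequencies.

### 5.2 Results for Nondegenerate Networks

**Theorem 2.**

1. *Let the network be nondegenerate. There are $\varepsilon,A>0$ such that, whenever $1+G+C\le\varepsilon\sqrt k$ and $\tau\in(0,1]$, every solution of (1) satisfies*
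$$\operatorname{err}(t)\le A\,\frac{C+\tau}{\sqrt k}$$
*outside at most $A\log(R/\tau)$ windows. In particular, $\limsup_{t\to\infty}\operatorname{err}(t)\le AC/\sqrt k$.*
2. *Let the network be degenerate. There is $c>0$ such that, for every $k\ge1$, some disturbances with arbitrarily small $G+C$ admit solutions with $\limsup_{t\to\infty}\operatorname{err}(t)>c(G+C)$.*

The proof is in Appendix C. The logarithmic dependence on $\tau$ is the global counterpart of the exponential transient in [1]. Part 2 shows that the limiting bound of [1, Theorem 3] cannot hold globally on any degenerate network.

**Proposition 3.** *On every connected graph, the degenerate weight vectors form a relatively closed set of Lebesgue measure zero in $(0,\infty)^{\mathcal E}$.*

The proof is in Appendix D. Genericity arguments for power flow equations go back to [16]. Here the injections are fixed at zero and only the weights vary.

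### 5.3 Results for Arbitrary Networks

**Theorem 4.** *For every connected network there are $\varepsilon,A>0$ with the following properties. No bound on $C$ is required.*

1. *For every $k\ge1$, every solution of (1) satisfies $\operatorname{rms}_n\le A(1+G)$ for all but at most $A\log R$ windows.*
2. *If $(1+G)^2\le\varepsilon\sqrt k$ and $i\sim j$, then for all but at most $A\log R$ windows,*
$$\Big|\int_{I_n}(\omega_i-\omega_j)\,dt\Big|\le A\big((1+G)^2/\sqrt k\big)^{1/(2\ell)}.$$
3. *If $i\not\sim j$, there are disturbances with arbitrarily small $G+C$, each admitting a trajectory that solves (1) for every $k$ and has $\big|\int_{I_n}(\omega_i-\omega_j)\,dt\big|$ equal to a positive constant for all $n$.*

The proof is in Appendix B. The groups of Definition 2 are thus exactly the maximal sets of buses that strong coupling always holds together, in the sense of window-averaged frequency.

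**Remark 1.** The upper bounds are uniform over disturbance signals. The output of any controller with magnitude and rate limits can therefore be counted as part of $\xi$, whatever its internal dynamics. They also extend to buses with contracting internal states, as explained at the end of Appendix A.1.

## 6 Examples and Sharpness

**Proposition 5.** *For every connected network and every $k\ge1$:*

1. *There are disturbances with arbitrarily small $G+C$ that admit solutions with $\limsup_{t\to\infty}\operatorname{err}(t)>c(G+C)/\sqrt k$.*
2. *There is a constant disturbance with $|\xi|\le A\sqrt k$ that admits a solution in which bus 1 slips against every other bus at a mean rate of at least $\sqrt k$.*

The proof is in Appendix E. Part 1 shows that the rate in Theorem 2 is optimal. Part 2 shows that the admissible disturbance size in Theorems 1 and 2 is optimal up to a constant. It is a network version of the running solutions of a driven pendulum [17]. The local theory of [1] allows disturbances of order $k$, so the local and global thresholds have different orders.

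Failure of coherence can also occur on an open set of initial states, and with constant injections. Our example uses Sclosa's eye graph [11], with weakened links between its two rings.

**Proposition 6.** *Take unit-weight rings on buses $1,\dots,6$ and $7,\dots,12$. Join each of buses $1,4$ to each of buses $7,10$ by a line of sufficiently small weight $w>0$. Let $M_i=1$ and $f_i(\omega)=-\omega$. Put $\xi_i=s$ on the first ring and $\xi_i=-s$ on the second.*

*For all sufficiently small $s>0$ and every $k\ge1$, there is a nonempty open set of initial states from which $\omega_i\to s$ on the first ring, $\omega_i\to-s$ on the second, and $\omega_b\to0$.*

The proof is in Appendix F. This connected network behaves as two islands, however large its algebraic connectivity becomes.

## 7 Conclusion

For lossless networks with strict damping at every bus, the zero-injection power flow equations decide whether strong coupling enforces the blended dynamics globally. Finitely many solutions are necessary and sufficient in the windowed RMS sense. Nondegenerate solutions are necessary and sufficient for the pointwise bound $O(C/\sqrt k)$.

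Three questions remain open here. We do not compute the constants or their dependence on $N$. We do not claim that the exponent in (4) is optimal when $\ell>1$. Finally, near a degenerate equilibrium that is not a local minimum, we prove only the RMS bound and do not exclude brief frequency spikes.

## Appendix A. Common Estimates

Differential relations are understood almost everywhere. Implied constants do not depend on $\varepsilon$, which is chosen last.

### A.1 Coordinate Transformation

We use the coordinates of [1]. Let $M=\operatorname{diag}(M_i)$, and let the columns of $Y\in\mathbb R^{N\times(N-1)}$ form an orthonormal basis of $(M^{1/2}\mathbb 1)^\perp$. Put

$$x=Y^TM^{1/2}\theta,\qquad \delta=M^{1/2}(\omega-\mathbb 1\omega_b),\qquad v=Y^T\delta,\qquad g=Y^TM^{-1/2}\big(f(\mathbb 1\omega_b)+\xi\big).$$

The variable $x$ identifies $\mathbb T$ with a flat torus. From now on $\nabla=\nabla_x$, so that $\nabla_\theta U=M^{1/2}Y\nabla U$.

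Equation (2) reads $M^{1/2}\mathbb 1\dot\omega_b=(I-YY^T)M^{-1/2}(f(\mathbb 1\omega_b)+\xi)$. Subtracting it from (1) and applying the mean value theorem gives

$$\dot x=v,\qquad \dot\delta=-D(t)\delta+Y\big(g-k\nabla U(x)\big), \tag{5}$$

where $\delta^TD\delta\ge\mu|\delta|^2$ and $|D|\le L$. Note that $\operatorname{err}\lesssim|\delta|$.

Applying Assumption 1 to (2) and to its derivative yields

$$|\omega_b|\lesssim G+|\omega(0)|e^{-\mu t},\qquad |\dot\omega_b|\lesssim C+(G+|\omega(0)|)e^{-\mu t}.$$

Fix $\tau\in(0,1]$, with $\tau=1$ except in Appendix C. Set $n_0=\lceil\mu^{-1}\log(R/\tau)\rceil$. Then

$$|g|\lesssim1+G,\qquad|\dot g|\lesssim C+\tau\qquad(t\ge n_0). \tag{6}$$

The first $n_0\lesssim\log(R/\tau)$ windows are always counted as exceptional.

The energy $H=\frac12|\delta|^2+kU(x)$ satisfies

$$\dot H=-\delta^TD\delta+g^Tv\le-\mu H+AR^2.$$

Since $H(0)\lesssim R^2$, it follows that $|\delta(t)|\lesssim R$ for all $t$.

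Our Lyapunov functions contain a gradient cross term, as in [1, 18]. For a function $\Phi$ with $|\nabla^2\Phi|\lesssim1$, define

$$\mathcal D_\Phi=\delta^TD\delta-\eta\big(v^T\nabla^2\Phi\,v-\nabla\Phi^TY^TD\delta-k|\nabla\Phi|^2\big).$$

By Young's inequality, a sufficiently small $\eta\in(0,1)$, independent of $k\ge1$, gives

$$\mathcal D_\Phi\asymp|\delta|^2+k|\nabla\Phi|^2. \tag{7}$$

*Buses with internal states.* Suppose that the scaled state $\mathbf w$ consists of $M^{1/2}\omega$ and further variables, and obeys

$$\dot{\mathbf w}=F(\mathbf w)+\tilde\xi-kY\nabla U,$$

where $Y$ and $\tilde\xi=M^{-1/2}\xi$ are padded with zeros. Assume that $F$ is $C^1$, with $F(0)=0$, $|F'|\le L$ and $F'+F'^T\le-2\mu I$. Define the blended state by

$$\dot{\mathbf w}_b=(I-YY^T)(F(\mathbf w_b)+\tilde\xi),\qquad\mathbf w_b(0)=(I-YY^T)\mathbf w(0).$$

Then $\delta=\mathbf w-\mathbf w_b$ satisfies (5) and (6), with $g=Y^T(F(\mathbf w_b)+\tilde\xi)$ and with $|\mathbf w(0)|$ in place of $|\omega(0)|$. The upper bounds below use nothing else.

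### A.2 A Virial Inequality

Let $P(u)=\prod_{s\in S}(u-s)$.

**Lemma 7.** *There is a Lipschitz field $X:\mathbb T\to\mathbb R^{N-1}$ that vanishes at the isolated points of $Z$ and satisfies*

$$X(x)^T\nabla U(x)=a(x)P(U(x)),\qquad1\le a(x)\le A.$$

*Proof.* For $\lambda\ge1$, put $F_\lambda(x)=\{0\}$ if $x$ is one of the finitely many isolated points of $Z$. Otherwise put

$$F_\lambda(x)=\big\{X:\ |X|\le\lambda,\ X^T\nabla U(x)=aP(U(x))\text{ for some }a\in[1,\lambda]\big\}.$$

These sets are compact, convex and increasing in $\lambda$. Let $\varrho$ be the chordal metric of the algebraic embedding of $\mathbb T$. It is semialgebraic and bi-Lipschitz equivalent to the flat metric.

Put $m=2^{N-1}$. Call $(x_1,\dots,x_m)$ *$\lambda$-solvable* if there are $X_j\in F_\lambda(x_j)$ with $|X_i-X_j|\le\lambda\varrho(x_i,x_j)$ for all $i,j$. By the finiteness principle, it suffices to find one $\lambda$ for which all tuples are $\lambda$-solvable.

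Suppose there is no such $\lambda$. The set of $(\sigma,x_1,\dots,x_m)\in(0,1]\times\mathbb T^m$ whose tuple is not $(1/\sigma)$-solvable is semialgebraic. By compactness, its closure meets $\{\sigma=0\}$. Curve selection gives analytic arcs $\sigma(s),x_1(s),\dots,x_m(s)$ that lie in this set for $s>0$ and have $\sigma(0)=0$. We obtain a contradiction by showing that these tuples are $\lambda_0$-solvable, for a fixed $\lambda_0$ and all small $s>0$.

Sort the arcs into clusters according to their limits $p=x_j(0)$. Different clusters stay a positive distance apart, so any bounded choices for different clusters are compatible. We may therefore treat each cluster separately, in flat coordinates around $p$.

If $p\notin Z$, evaluate the field $P(U)\nabla U/|\nabla U|^2$, which is smooth near $p$, at the points $x_j(s)$.

If $p\in Z$, put $u=U(p)$. Since $P'(u)\ne0$, we may choose

$$X_j=2P'(u)\,s\,x_j'(s).$$

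An analytic function $h$ with $h(0)=0$ either vanishes identically or has a leading term of some order $\nu\ge1$. In the latter case $sh'(s)=\nu h(s)+o(|h(s)|)$. We apply this fact twice.

- For $h=x_i-x_j$, it bounds $|X_i-X_j|$ by a fixed multiple of $|x_i(s)-x_j(s)|$.
- For $h=U(x_j)-u$, it gives $X_j^T\nabla U(x_j)=(2\nu+o(1))P(U(x_j))$, unless both sides vanish identically.

Finally, suppose that $x_j(s)$ is an isolated point of $Z$ for arbitrarily small $s>0$. Then $x_j(s)=p$ along a sequence tending to zero, so the arc is constant and $X_j=0$. All the requirements thus hold with a fixed $\lambda_0$. ∎

**Lemma 8.** *For every solution of (5), every window $I_n$ and every real number $E$,*

$$\operatorname{dist}(E,kS)\lesssim\int_{I_n}\Big(|\delta|^2+|H-E|+|X(x)|\big(|\delta|+|g|\big)\Big)dt.$$

*Proof.* Put $h=E/k$. We first show that there is $\sigma\in\{-1,0,1\}$, depending only on $h$, such that

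$$c\operatorname{dist}(h,S)\le\sigma X^T\nabla U+A|U-h|\qquad\text{on }\mathbb T. \tag{8}$$

If $h\notin[\min U,\max U]$, take $\sigma=0$. This works because both endpoints belong to $S$. Otherwise take $\sigma=\operatorname{sign}P(h)$. Then Lemma 7 gives

$$\sigma X^T\nabla U=a|P(h)|+a\sigma\big(P(U)-P(h)\big)\ge|P(h)|-A|U-h|.$$

The roots of $P$ are simple, so $|P(h)|\ge c\operatorname{dist}(h,S)$. This proves (8).

Now evaluate (8) along the solution, multiply by $k\varphi(t)$ with $\varphi=6(t-n)(n+1-t)$, and integrate over $I_n$. We have $\int_{I_n}\varphi=1$ and $k|U-h|\le|H-E|+\frac12|\delta|^2$. By (5), $k\nabla U=-\dot v+g-Y^TD\delta$. Integration by parts therefore gives

$$\int_{I_n}\varphi\,kX^T\nabla U=\int_{I_n}\Big(\tfrac{d}{dt}(\varphi X)^Tv+\varphi X^T(g-Y^TD\delta)\Big).$$

Since $X$ is Lipschitz, $|\frac d{dt}(\varphi X)|\lesssim|X|+|v|$. The lemma follows. ∎

### A.3 Counting the Exceptional Windows

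**Lemma 9.** *Let $V$ be locally absolutely continuous on $[n_0,\infty)$, and suppose that $kS$ and the range of $V$ lie in $[-W,W]$. Let $Q\ge0$, $Q_n=\int_{I_n}Q$ and $b>0$. If*

$$\dot V\le-cQ+Ab,\qquad\operatorname{dist}(V(n),kS)\le A(Q_n+b)\quad(n\ge n_0),$$

*then $Q_n\lesssim b$ for all but $O(\log(2+W/b))$ integers $n\ge n_0$.*

*Proof.* Write $d(s)=\operatorname{dist}(s,kS)$, $V_n=V(n)$ and $J=|S|$. After decreasing $c\le1$ and multiplying $b$ by a constant, the hypotheses give

$$V_{n+1}\le V_n-c\big(Q_n+d(V_n)\big)+b.$$

Put $a=2b/c$ and

$$\Theta(u)=\int_{-W}^u\frac{\mathbf 1_{\{d(s)>a\}}}{d(s)}\,ds.$$

On $[-W,W]$ we have $0\le\Theta\le2J\log(2+2W/a)$.

If $V_{n+1}>V_n$, then $d(V_n)<b/c$ and $V_{n+1}-V_n\le b$. Thus $d\le a$ on $[V_n,V_{n+1}]$, and $\Theta$ does not change. Hence $\Theta(V_n)$ is nonincreasing in $n$.

Suppose now that $cQ_n\ge8Ja$. The drop $\Delta=V_n-V_{n+1}$ then satisfies

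$$\Delta\ge\tfrac c2\big(Q_n+d(V_n)\big)\ge4Ja.$$

The set $\{d\le a\}$ has measure at most $2Ja\le\Delta/2$. On $[V_{n+1},V_n]$ we also have $d\le d(V_n)+\Delta\le3\Delta/c$. So $\Theta$ drops by at least $c/6$. This can happen at most $(12J/c)\log(2+2W/a)$ times. ∎

## Appendix B. Proof of Theorems 1 and 4

### B.1 Lyapunov Function Analysis

Let $t\ge n_0$. Write $r=\operatorname{dist}(x,Z)$, $Q=|\delta|^2+k|\nabla U|^2$ and $Q_n=\int_{I_n}Q$. For a smooth map $\Psi:\mathbb T\to\mathbb R^{N-1}$, with Jacobian $\Psi'$, consider

$$V=H+\eta\nabla U^Tv-g^T\Psi(x).$$

By (5),

$$\dot V=-\mathcal D_U+\mathcal R,\qquad\mathcal R=g^T(I-\Psi')v-\dot g^T\Psi+\eta\nabla U^Tg. \tag{9}$$

We choose $\Psi$ and a number $b$ separately for the two theorems. In each case we show that

$$\dot V\le-cQ+Ab,\qquad|\dot V|+|V-H|+|X|(|\delta|+|g|)\lesssim Q+b. \tag{10}$$

*Theorem 4.* Take $\Psi=0$, so that $\dot g$ does not appear, and take $b=(1+G)^2$. By (6), $|\mathcal R|\lesssim\sqrt{bQ}$. Since $X$ is bounded and $|V-H|\lesssim Q$, (7) and Young's inequality give (10).

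*Theorem 1.* Here $Z$ is finite. Choose $\Psi(x)=x-p$ near each $p\in Z$, and put

$$b=\big(\Gamma^{2\ell}/k\big)^{1/(2\ell-1)}.$$

The hypothesis $1\le\Gamma\le\varepsilon\sqrt k$ gives $1/k\le b\le\varepsilon\sqrt k$.

The matrix $I-\Psi'$ vanishes near $Z$, so $|I-\Psi'|\lesssim|\nabla U|$. Also $|\Psi|+|X|+|\nabla U|\lesssim r$, by Lemma 7. Hence

$$|\mathcal R|\lesssim\Gamma|\nabla U||\delta|+\Gamma r\lesssim\varepsilon Q+\Gamma r.$$

By (3) and Young's inequality, for every $\kappa>0$,

$$\Gamma r\le A\Gamma(Q/k)^{1/(2\ell)}\le\kappa Q+A_\kappa b. \tag{11}$$

Taking $\kappa$ and $\varepsilon$ small proves the assertions about $\dot V$ in (10). The remaining ones follow from (11) and the bounds

$$|V-H|\lesssim k^{-1/2}Q+\Gamma r,\qquad|X|(|\delta|+|g|)\lesssim|\delta|^2+\Gamma r. \tag{12}$$

The second bound uses $r^2\lesssim r$.

*Completion in both cases.* By (10), $\int_{I_n}|H-V(n)|\lesssim Q_n+b$. Lemma 8 with $E=V(n)$ then gives

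$$\operatorname{dist}(V(n),kS)\lesssim Q_n+b. \tag{13}$$

We have $|V|\lesssim R^2$ and $b\ge1/k$. Lemma 9 therefore yields $Q_n\lesssim b$ outside $O(\log R)$ windows. Call the remaining windows *good*. Since $\operatorname{rms}_n^2\lesssim Q_n$, this proves (4) and part 1 of Theorem 4.

### B.2 Confinement of the Angles

On a good window,

$$\sup_{I_n}|\nabla U|^2\le\int_{I_n}\big(|\nabla U|^2+A|\nabla U||v|\big)\lesssim Q_n/\sqrt k\lesssim b/\sqrt k.$$

By (3),

$$\sup_{I_n}r\lesssim(b/\sqrt k)^{1/(2\ell)}. \tag{14}$$

In the setting of part 2 of Theorem 4, the right side is at most $\varepsilon^{1/(2\ell)}$. If $i\sim j$, then throughout $I_n$ the difference $\theta_i-\theta_j$ stays within $A\sup_{I_n}r$ of a fixed discrete subset of $\mathbb R$. For small $\varepsilon$, continuity keeps it near a single point of that set. This proves part 2 of Theorem 4.

In the setting of Theorem 1, every sufficiently late window is good, and (14) gives $r\lesssim\varepsilon^{1/(2\ell)}$. Thus $x$ eventually stays near a single $p\in Z$.

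Suppose that $p$ is a local minimum. Each late window contains a time at which $Q\lesssim b$. At that time, (10) gives

$$|V-kU(p)|\lesssim b+kr^2\lesssim\big(\varepsilon^2+\varepsilon^{1/\ell}\big)k.$$

Moreover, $V$ varies by $O(b)$ on the window. So for small $\varepsilon$ the point of $kS$ nearest to $V(n)$ is $kU(p)$. By (13), $|V(t)-kU(p)|\lesssim b$ for all large $t$.

Near a local minimum, a short gradient step shows that $|\nabla U|^2\lesssim U-U(p)$. Hence, by (11) and (12),

$$Q\lesssim H-kU(p)\lesssim b+|V-H|\lesssim(\varepsilon+\kappa)Q+A_\kappa b.$$

For small $\kappa$ and $\varepsilon$ this gives $Q\lesssim b$ pointwise, which completes part 1 of Theorem 1.

### B.3 Necessity

Let $i\not\sim j$. By compactness, some $p\in Z$ is a limit of points of $Z$ at which $\theta_i-\theta_j$ differs from its value at $p$. Curve selection gives an analytic arc in $Z$ along which this difference is not constant. Lift the arc to $\gamma$ in $\mathbb R^N$, and shift its parameter so that $(\gamma_i-\gamma_j)'(0)\ne0$.

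For small $a>0$, set

$$\theta(t)=\gamma(a\cos\pi t),\qquad\xi=M\ddot\theta-f(\dot\theta).$$

The coupling term in (1) vanishes along this trajectory, so it is a solution for every $k$. Its disturbance satisfies $G+C\lesssim a$. On every window,

$$\Big|\int_{I_n}(\omega_i-\omega_j)\Big|=\big|(\gamma_i-\gamma_j)(a)-(\gamma_i-\gamma_j)(-a)\big|>0.$$

This proves part 3 of Theorem 4. The left side is at most $2\operatorname{rms}_n$, and an infinite $Z$ has at least two groups. Part 2 of Theorem 1 follows. ∎

## Appendix C. Proof of Theorem 2

### C.1 A Modified Potential

Assume nondegeneracy. For small $y\in\mathbb R^{N-1}$, each $p\in Z$ continues smoothly to a point $p(y)$ with $\nabla U(p(y))=y$.

Choose small balls $\mathcal B_p$ around the points of $Z$. Choose smooth cutoffs $\chi_p$ with disjoint supports in slightly larger balls, such that $\chi_p=1$ on $\mathcal B_p$. Define

$$\Phi(x,y)=U(x)-\sum_{p\in Z}\chi_p(x)\Big[y^T(x-p(y))+U(p(y))-U(p)\Big].$$

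On $\mathcal B_p$, the function $\Phi-U(p)$ is the Bregman energy used locally in [1]. There we have

$$\nabla\Phi=\nabla U-y,\qquad\partial_y\Phi=-(x-p(y)),\qquad|\nabla\Phi|\asymp|x-p(y)|.$$

Outside the balls, $|\nabla\Phi|\ge c$ for small $y$, because $\Phi-U=O(|y|)$ in $C^2(\mathbb T)$. It follows that, on all of $\mathbb T$,

$$|\partial_y\Phi|\lesssim|\nabla\Phi|,\qquad|\nabla U-y-\nabla\Phi|\lesssim|y||\nabla\Phi|,\qquad\operatorname{dist}(\Phi,S)\lesssim|\nabla\Phi|^2. \tag{15}$$

### C.2 Lyapunov Function Analysis

For $t\ge n_0$, put $y=g/k$, and evaluate $\Phi$ at $(x(t),y(t))$. Define

$$Q=|\delta|^2+k|\nabla\Phi|^2,\qquad b=(C+\tau)^2/k,\qquad V=\tfrac12|\delta|^2+k\Phi+\eta\nabla\Phi^Tv.$$

The hypothesis and (6) give $k^{-1/2}\le\varepsilon$, $b\le\varepsilon^2$, $|y|\lesssim\varepsilon/\sqrt k$ and $|\dot g|\lesssim\sqrt{kb}$. By (15),

$$g-k\nabla U=-k\nabla\Phi+\rho,\qquad|\rho|\lesssim\varepsilon\sqrt Q.$$

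Differentiating $V$ gives

$$\dot V=-\mathcal D_\Phi+(v+\eta\nabla\Phi)^T\rho+\partial_y\Phi^T\dot g+\eta\,v^T(\partial_y\nabla\Phi)\dot y=-\mathcal D_\Phi+O\big(\varepsilon Q+\sqrt{bQ}\big).$$

For small $\varepsilon$, (7) yields

$$\dot V\le-cQ+Ab,\qquad|\dot V|\lesssim Q+b. \tag{16}$$

By (15), $\operatorname{dist}(V,kS)\lesssim Q$ pointwise. Averaging over $I_n$ and using (16) gives $\operatorname{dist}(V(n),kS)\lesssim Q_n+b$, where $Q_n=\int_{I_n}Q$. Lemma 9 now shows that $Q_n\lesssim b$ outside $O(\log(R/\tau))$ windows.

### C.3 The Pointwise Bound

Suppose that $I_{n-1},I_n,I_{n+1}$ all satisfy this bound, and let $I$ be their union. This requirement at most triples the number of exceptional windows. We prove that $Q\lesssim b$ on $I_n$.

Direct differentiation gives $|\dot Q|\lesssim\sqrt k\,(Q+b)$, and hence

$$\sup_IQ\lesssim\sqrt k\,b. \tag{17}$$

Thus $|\nabla\Phi|\lesssim\varepsilon$ on $I$, and $x$ stays in one ball $\mathcal B_p$. Put $z=x-p(y)$ and $K=\nabla^2U(p)$. On $I$ we have

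$$Q\asymp|\delta|^2+k|z|^2,\qquad\nabla\Phi=Kz+O(\varepsilon|z|),$$

$$V-kU(p)=\tfrac12|\delta|^2+\tfrac k2z^TKz+O(\varepsilon Q).$$

At some time in $I$ we have $Q\lesssim b$. By (16), it follows that $|V-kU(p)|\lesssim b$ throughout $I$. Let $z_-$ be the projection of $z$ onto the negative eigenspace of $K$. Since $K$ is nonsingular, for small $\varepsilon$ we obtain

$$Q\lesssim b+k|z_-|^2\qquad\text{on }I. \tag{18}$$

For a unit eigenvector $u$ of $K$ with eigenvalue $-\lambda^2<0$, where $\lambda>0$, set

$$\zeta_\pm=u^Tv\pm\lambda\sqrt k\,u^Tz.$$

Using $\dot z=v+O(\sqrt{b/k})$ and $\dot v=-kKz+O(\varepsilon\sqrt{kQ})$, we find

$$\dot\zeta_\pm=\pm\lambda\sqrt k\,\zeta_\pm+O\big(\varepsilon\sqrt{kQ}+\sqrt b\big).$$

Integrate $\zeta_-$ forward from $t-k^{-1/4}$, and integrate $\zeta_+$ backward from $t+k^{-1/4}$. We have $|\zeta_\pm|\lesssim\sqrt Q$ and $e^{-\lambda k^{1/4}}\lesssim k^{-1/2}\le\varepsilon$. Therefore, whenever both endpoints lie in $I$,

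$$|\zeta_\pm(t)|\lesssim\sqrt b+\varepsilon\sup_{|s-t|\le k^{-1/4}}\sqrt{Q(s)}.$$

Since $2\lambda\sqrt k\,u^Tz=\zeta_+-\zeta_-$, this bounds $k|z_-|^2$. For small $\varepsilon$, (18) becomes

$$Q(t)\le Ab+\tfrac12\sup_{|s-t|\le k^{-1/4}}Q(s).$$

Starting from $t\in I_n$, we can iterate this inequality $\lfloor k^{1/4}\rfloor$ times without leaving $I$. By (17),

$$Q(t)\lesssim b+2^{-\lfloor k^{1/4}\rfloor}\sqrt k\,b\lesssim b.$$

This is the bound in part 1. Letting $t\to\infty$ and then $\tau\to0$ gives the limiting bound.

### C.4 Necessity

Let $p\in Z$, and let $u$ be a unit vector with $\nabla^2U(p)u=0$. Let $\theta^p\in\mathbb R^N$ represent $p$. For $0<a\le1/k$, prescribe

$$\theta(t)=\theta^p+a\cos(\pi t)\,M^{-1/2}Yu,$$

and define $\xi$ by (1). The function $s\mapsto\nabla U(p+su)$ is $O(s^2)$, and its derivative is $O(|s|)$. Hence $G+C\lesssim a+ka^2\lesssim a$.

The vector $M^{-1/2}Yu$ is not a multiple of $\mathbb 1$, and $\operatorname{err}\ge\frac12\max_{i,j}|\omega_i-\omega_j|$. Therefore $\limsup\operatorname{err}\ge ca$, which proves part 2. ∎

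## Appendix D. Proof of Proposition 3

The degenerate weight vectors form a relatively closed set because $\mathbb T$ is compact.

Fix $F\subset\mathcal E$, and consider the points of $Z$ at which the sine of a line angle vanishes exactly on the lines of $F$. There are finitely many choices of $F$. It thus suffices to show that, for almost all weights, these points are nondegenerate.

Let $\mathcal N_1,\dots,\mathcal N_m$ be the components of the graph after deleting $F$. The lines of $F$ carry no flow. Each component therefore satisfies its own zero-injection equations, with all its line sines nonzero.

On the open set of such angles, the map from a component's angles and weights to its zero-sum injection vector is a submersion. Indeed, the derivative in the weights is already surjective, since the component is connected. By Sard's theorem in its parametric form, for almost every $B|_{\mathcal E\setminus F}$ all these solutions are nondegenerate modulo rotation of the component. In particular, they form a countable set.

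Fix such weights. The lines of $F$ connect the components and have angles $0$ or $\pi$. There are consequently only countably many candidate points in $\mathbb T$, and they do not depend on $B|_F$.

At each candidate, $\det\nabla^2U$ is a polynomial in $B|_F$. To see that this polynomial is nonzero, give weight one to $m-1$ lines of $F$ that join the components in a tree, and weight zero to the other lines of $F$. A null vector of $\nabla_\theta^2U$ produces linearized flows with zero injections. These flows vanish on the $m-1$ bridges, where the cosines are $\pm1$. So the vector has equal values at the two ends of each bridge. By nondegeneracy it is constant on each component, and hence it is a multiple of $\mathbb 1$.

Countably many nonzero polynomials vanish together on a null set, in the sense that the union of their zero sets is null. Fubini's theorem completes the proof. ∎

## Appendix E. Proof of Proposition 5

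*Part 1.* Let $(\lambda^2,u)$ be a unit eigenpair of the positive definite matrix $\nabla^2U(0)$. For $0<a\le1$, prescribe

$$x(t)=\frac ak\sin(\lambda\sqrt k\,t)\,u,\qquad\theta=M^{-1/2}Yx.$$

This solves (1) with

$$\xi=kM^{1/2}Y\big(\nabla U(x)-\nabla^2U(0)x\big)-f(\dot\theta).$$

Taylor's theorem and Assumption 1 give $G+C\lesssim a$. As in Appendix C.4, $\limsup\operatorname{err}\ge ca/\sqrt k$.

*Part 2.* Put $\Omega=A_0\sqrt k$, with a large constant $A_0\ge1$. Let $\mathbf e_1$ be the first coordinate vector. We seek a solution

$$\theta=\phi\,\mathbf e_1+u(\phi),\qquad\phi=\Omega t,$$

with $u$ of period $2\pi$.

Let $\mathcal J$ subtract the mean of a periodic function and then take its zero-mean periodic second antiderivative. This operator is bounded from $C^0$ to $C^1$. Define

$$\mathcal Tu=\Omega^{-2}M^{-1}\mathcal J\Big[f\big(\Omega(\mathbf e_1+u')\big)-k\nabla_\theta U(\phi\,\mathbf e_1+u)\Big].$$

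On periodic $C^1$ functions, the Lipschitz constant of $\mathcal T$ and the norm of $\mathcal T0$ are both $O(1/\Omega+k/\Omega^2)$. Fix $A_0$ so that both are at most $1/2$. Then $\mathcal T$ has a fixed point with $\|u\|_{C^1}\le1$. This fixed point solves (1) when $\xi$ is minus the mean of the bracket.

Let $u^0$ be the fixed point obtained when $f$ is omitted. That map preserves odd functions, so $u^0$ is odd. Hence $\nabla_\theta U(\phi\,\mathbf e_1+u^0)$ has mean zero. The omitted term is $O(\Omega)$, so the contraction estimate gives $\|u-u^0\|_{C^1}\lesssim1/\Omega$. Therefore

$$|\xi|\lesssim\Omega+k/\Omega\lesssim\sqrt k.$$

For every $j\ne1$, the mean of $\omega_1-\omega_j$ equals $\Omega\ge\sqrt k$. ∎

## Appendix F. Proof of Proposition 6

Write $\theta_j=\alpha+\pi j/3+z_j$ on the first ring and $\theta_j=\beta+\pi j/3+z_j$ on the second, where $z$ has mean zero on each ring. Put $\phi=\alpha-\beta$.

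The four joining lines contribute

$$-w\operatorname{Re}\Big[e^{\mathrm i\phi}\big(e^{\mathrm iz_1}-e^{\mathrm iz_4}\big)\big(e^{-\mathrm iz_7}-e^{-\mathrm iz_{10}}\big)\Big]$$

to $U$. This term is quadratic in $z$ to leading order, uniformly in $\phi$. Each ring has a critical point at $z=0$, and its Hessian there is half its Laplacian.

Fix $w$ small. Up to an additive constant, $U$ is then a function $W(z,\phi)$ that satisfies

$$W\asymp|z|^2,\qquad z^T\nabla_zW\ge c|z|^2,\qquad|\partial_\phi W|\lesssim|z|^2$$

on a fixed ball $|z|\le z_0$. The equations of motion are

$$\ddot z+\dot z=-k\nabla_zW,\qquad\ddot\alpha+\dot\alpha=s-\tfrac k6\partial_\phi W,\qquad\ddot\beta+\dot\beta=-s+\tfrac k6\partial_\phi W.$$

For a small fixed $\eta$ and all $k\ge1$, the function $V=\frac12|\dot z|^2+kW+\eta z^T\dot z$ satisfies

$$V\asymp|\dot z|^2+k|z|^2,\qquad\dot V\le-cV+A|\dot\phi|V.$$

Take $s$ with $3As\le c/2$. Choose $V_0>0$ so small that, within the ball, $V\le V_0$ implies $|z|<z_0/2$ and $\frac k3|\partial_\phi W|<s$. Since $\ddot\phi+\dot\phi=2s-\frac k3\partial_\phi W$, the nonempty open set

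$$\big\{|z|<z_0,\ V<V_0,\ |\dot\phi-2s|<s\big\}$$

is forward invariant. On this set $V$ decays exponentially. Hence $\dot z\to0$, $\dot\alpha\to s$ and $\dot\beta\to-s$. Finally, (2) reduces to $\dot\omega_b=-\omega_b$, so $\omega_b\to0$. ∎
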